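# Hop Constrained Trees with Arbitrary Demands: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a tree in an undirected graph that joins given pairs of terminals within given hop limits. It contains the hop constrained, the diameter constrained and the multiple root Steiner tree problem. We first determine its complexity for every fixed matrix of hop limits, where a common scale factor is part of the input and terminals may share a node. Assume, without loss of generality, that the matrix satisfies the triangle inequality. A minimum cost tree can be found in polynomial time if the negated matrix is a valuated matroid of rank two, and in one exceptional case with four constrained terminals. For every other matrix it is NP-complete to decide whether a feasible tree exists.

We then classify the feasibility problem with a common hop limit $H$ for all hereditary classes of demand graphs. It is polynomial, or NP-hard but fixed-parameter tractable in $H$, or W[1]-hard but polynomial for each fixed $H$, or NP-hard for every fixed $H\ge 6$. The constant 6 is best possible unless P = NP. Both classifications rest on a conflict relation between pairs of demands.

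*Keywords:* Steiner tree, Hop constraints, Computational complexity, Demand graph, Valuated matroid

## 1. Introduction

A tree network offers one route between any two sites, so all delay requirements must be met by the same edges. In the two classical models, hop limits apply either between one root and all terminals or between all pairs of terminals, see, e.g., [10]. Gouveia, Leitner and Ljubić [9] placed both in a wider framework, the Hop Constrained Minimum Steiner Tree Problem with Multiple Root nodes (HSTPMR). There, each root must be within $H$ hops of each terminal, and optionally of each other root. They suggested going further, to subsets of roots and node dependent limits. They also asked whether a feasible HSTPMR solution can be found in polynomial time, and whether a minimum spanning tree with one hop constrained path can be. We study the question behind this framework: which systems of hop limits are tractable?

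We are given a connected graph $G=(V,E)$ with $n$ nodes, edge costs $w_e\ge0$, and a set $K$ of terminals, each located at a node. Each pair of distinct terminals has a limit $\ell(uv)\in\{1,2,\dots\}\cup\{\infty\}$. Pairs with a finite limit are *demands*, and a terminal is *active* if it belongs to a demand. A subtree $T$ of $G$ is *feasible* if it contains all terminals and its hop distances satisfy $\delta_T(u,v)\le\ell(uv)$. We restrict the limits in two ways.

- A *pattern* is a fixed set $K$ with fixed limits $h$. The input specifies the graph, the locations of the terminals (which may coincide) and an integer $\lambda\ge1$, and we set $\ell=\lambda h$.
- A *demand graph* $\Gamma$ has the terminals as its nodes, which are now distinct nodes of $G$. Its edges have a common limit $H$, and all other limits are infinite. We let $\Gamma$ range over a *hereditary* class, i.e., one closed under deleting nodes.

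Feasibility is known to be polynomial for complete demand graphs, see Hassin and Tamir [11]. It is also polynomial for all demands between a set of sources and a set of sinks, see Krumme and Fragopoulou [12] and McMahan and Proskurowski [15]. The latter results already answer the first question of [9]. With an unbounded number of unrestricted demands the problem is NP-complete, as shown by work on tree spanners [3] and on minimum diameter-cost spanning trees [16].

Classifications by demand structure exist for disjoint paths [14], directed Steiner networks [7] and shallow-light Steiner networks [2], and they are the model for ours. The closest is that of Babay, Dinitz and Zhang [2], whose solutions are arbitrary subgraphs. In their setting, every fixed number of demands with unit edge lengths is polynomial, and feasibility is trivial to test. We are not aware of a classification for trees, where the answer turns out to be quite different.

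*Our Contribution.* Two demands $ab$ and $cd$ on four distinct terminals *conflict* if

$$\ell(ab)+\ell(cd)<\min\{\ell(ac)+\ell(bd),\ \ell(ad)+\ell(bc)\}.\tag{1}$$

The limits are conflict-free exactly when, for any four terminals, the least of the three sums in (1) is attained at least twice. This is the exchange axiom for $-\ell$ to be a valuated matroid of rank two [6]. The *conflict number* $\beta$ is the largest $t$ for which there are two sets of $t$ demands such that each demand of one set conflicts with each demand of the other. We obtain three results.

a) *Patterns.* With one exceptional family, a pattern satisfying the triangle inequality is polynomially solvable if it is conflict-free, and has an NP-complete feasibility problem otherwise (Theorem 3.1). In particular, three demands can already make feasibility NP-complete.

b) *Demand graphs.* We classify all hereditary classes (Theorem 4.1). For fixed $H\ge6$, bounded $\beta$ gives an $O(\log n)$-approximation of the cost, while unbounded $\beta$ makes feasibility NP-hard.

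c) *Spanning trees.* The minimum spanning tree problem with one hop constrained path is NP-hard (Lemma 12), which answers the second question of [9].

*Outline of the Paper.* The remainder of this section gives an overview of the classification. Section 2 relates conflicts to central points of trees. Section 3 treats patterns, Section 4 treats demand graphs, and Section 5 concludes. Two supplementary results are proved in the Appendix.

### 1.1. Computational Complexity

Call a graph *basic* if it is complete multipartite after its isolated nodes are deleted. Edgeless graphs are basic. Table 1 summarizes the results for demand graphs. Each class belongs to the first row that applies to it.

**Table 1:** Complexity of feasibility for a hereditary class of demand graphs.

| Condition on the class | $H$ in the input | Fixed $H$ | Example |
|---|---|---|---|
| Every graph is basic or has exactly two edges | ∈ P | ∈ P | HSTPMR |
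| Non-basic graphs have boundedly many edges | NP-hard, FPT in $H$ | ∈ P | three disjoint edges |
| $\beta$ is bounded | NP-hard, W[1]-hard in $H$ | ∈ P | a star and a disjoint edge |
| $\beta$ is unbounded | NP-hard | NP-hard for $H\ge6$ | complete bipartite minus one edge |

The two extensions suggested in [9] behave differently. If every root–terminal pair is a demand and its limit depends only on the terminal, there is no conflict and feasibility remains polynomial. In contrast, dropping a single root–terminal demand makes feasibility NP-hard. This holds for two roots and two terminals when $H$ is part of the input, and for $H=6$ when their numbers are unrestricted.

*Notation.* A *point* of a graph is a node or the midpoint of an edge. Each half of an edge has length $1/2$ and half the cost of the edge. Any forest of $G$ extends to a spanning tree, so for feasibility it suffices to find a forest that satisfies all demands.

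## 2. Conflicts and Central Points

Models for diameter constrained trees use a central node or edge [10]. We show that $\beta$ controls how far this idea carries. Let $T$ be any tree containing the terminals and satisfying all limits. The *zone* of a demand $uv$ is the set of points $x$ of $T$ with

$$\delta_T(u,x)+\delta_T(x,v)\le\ell(uv).$$

These are the points within distance $s_{uv}=(\ell(uv)-\delta_T(u,v))/2$ of the $u$–$v$ path. Hence each zone is nonempty and connected.

**Lemma 1.** *Demands with disjoint zones conflict.*

*Proof.* If the zones of $ab$ and $cd$ are disjoint, then the $a$–$b$ and $c$–$d$ paths are at a distance $\mu>s_{ab}+s_{cd}$ from each other. In particular, the four terminals are distinct. We obtain

$$\delta_T(a,c)+\delta_T(b,d)=\delta_T(a,d)+\delta_T(b,c)=\delta_T(a,b)+\delta_T(c,d)+2\mu>\ell(ab)+\ell(cd).$$

Since $\delta_T\le\ell$, inequality (1) follows. □

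**Lemma 2.** *Some point $o$ of $T$ lies in the zones of all but at most $3\beta$ demands.*

*Proof.* We use the standard centroid argument. Each half-edge splits the points of $T$ into two sides. By Lemma 1, one side entirely contains at most $\beta$ zones. Direct the half-edge away from such a side, and let $o$ be a sink of this orientation.

Every zone missing $o$ lies in one component of $T-o$, and each component contains at most $\beta$ zones. Suppose that more than $3\beta$ zones miss $o$. Collect components until they contain more than $\beta$ zones. They then contain at most $2\beta$, so the other components also contain more than $\beta$. By Lemma 1 these two groups contradict the definition of $\beta$. □

**Lemma 3.** *If all finite limits are at most $H$ and the conflict number is at most $\beta$, feasibility can be decided in time $n^{O(1+\beta H)}|K|^{O(1)}$. In particular, it is polynomial for arbitrary conflict-free limits.*

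*Proof.* Let $T$ be feasible, take $o$ from Lemma 2, and direct $T$ away from $o$. If $o$ is a midpoint, subdivide its edge. Let $F$ be the union of the paths of $T$ for the demands whose zones miss $o$. This directed forest uses at most $3\beta H$ edges of $G$, so we can enumerate all candidates for $(o,F)$.

Form a digraph $G_{o,F}$ by replacing each edge by two opposite arcs and then, for each arc $(x,y)$ of $F$, deleting all other arcs entering $y$. For the correct candidate, $T$ is an arborescence in $G_{o,F}$. Compute a shortest path arborescence $T'$ from $o$ on the reachable nodes.

Every node of $T$ belongs to $T'$ and is no farther from $o$ than in $T$. Thus $T'$ satisfies every demand whose zone contains $o$. It also contains $F$, since each arc of $F$ is the only arc entering its head. Hence it satisfies the remaining demands. Finally, a midpoint $o$ is suppressed, or deleted if it is a leaf. We test each candidate tree and return a feasible one. □

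## 3. Fixed Patterns

Replacing $h$ by its shortest path closure does not change the feasible trees. We therefore assume the triangle inequality. Two demands $ab$ and $cd$ on distinct terminals are *far* if

$$h(uv)\ge h(ab)+h(cd)\qquad\text{for all }u\in\{a,b\},\ v\in\{c,d\}.$$

A pattern is *exceptional* if it has exactly four active terminals and they form two far demands. The following theorem is proved by Lemmas 4–6.

**Theorem 3.1.** *Let $h$ be a fixed pattern satisfying the triangle inequality. If $h$ is conflict-free or exceptional, then in polynomial time we can find a minimum cost feasible tree or decide that none exists. Otherwise, deciding whether a feasible tree exists is NP-complete.*

### 3.1. The Polynomial Cases

**Lemma 4.** *The minimum cost problem is polynomial for every fixed conflict-free or exceptional pattern.*

*Proof.* A *folded tree* is a tree $\tilde T$ with at most $n$ nodes that contains the terminals and satisfies all limits, together with a map from its nodes to $V$. The map must send edges to edges and each terminal to its location, but need not be injective. The cost is the sum of the costs of the images of the edges. Every feasible tree is a folded tree.

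A cheapest folded tree can be found in polynomial time. We may assume that all leaves are terminals, so at most $2|K|$ nodes are terminals or branch nodes. Enumerate the shape of the tree, the images of these nodes, and the lengths of the paths between them. For each path, compute a cheapest walk with the prescribed ends and length by dynamic programming.

Let $W$ be the image of a cheapest folded tree. It is connected, contains all terminals, and costs no more than an optimal feasible tree. It suffices to find a forest in $W$ satisfying all demands and to extend it to a spanning tree of $W$.

Suppose that $h$ is conflict-free. By Lemma 2, a point of $\tilde T$ lies in all zones. The map does not increase distances, so a shortest path tree of $W$ from the image of this point satisfies all demands.

Now suppose that $h$ is exceptional, with far demands $ab$ and $cd$. Let $x$ and $y$ be the images of a closest pair of nodes on the $a$–$b$ and $c$–$d$ paths of $\tilde T$. Writing $\delta=\delta_W$, we have

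$$\begin{aligned}
&\delta(a,x)+\delta(x,b)\le\ell(ab),\qquad \delta(c,y)+\delta(y,d)\le\ell(cd),\\
&\delta(u,x)+\delta(x,y)+\delta(y,v)\le\ell(uv)\qquad(u\in\{a,b\},\ v\in\{c,d\}).
\end{aligned}\tag{2}$$

If the two paths are disjoint, the second line follows from the limits in $\tilde T$. If they meet, then $x=y$, and it follows from the first line because the demands are far.

Let $M$ be a shortest $x$–$y$ path in $W$. In a shortest path tree from $x$ containing $M$, let $W_1$ be the union of the paths from $x$ to $a$ and $b$. Define $W_2$ in the same way from $y$, $c$ and $d$.

If $W_1$ and $W_2$ are node-disjoint, the trees $W_1\cup M$ and $W_2\cup M$ intersect exactly in $M$. Their union is a tree, and it satisfies all demands by (2).

Otherwise $W_1\cup W_2$ is connected and has at most $\ell(ab)+\ell(cd)$ edges. Each of its spanning trees therefore satisfies the four limits between $\{a,b\}$ and $\{c,d\}$. In this graph take a shortest $a$–$b$ path $P$ and a shortest $c$–$d$ path $Q$. If they meet, reroute $Q$ along $P$ between its first and last node on $P$. This does not lengthen $Q$, and $P\cup Q$ is now a forest. Extend it to a spanning tree of $W_1\cup W_2$. □

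### 3.2. The NP-Complete Cases

All remaining patterns are handled by one reduction. A *frame* of $h$ is a set $K'\subseteq K$ with positions $\pi:K'\to\{0,1,2,3\}$ and rational radii $r_u>0$ such that:

- (F1) exactly one terminal has position 0 and exactly one has position 3;
- (F2) $r_u+r_v\le h(uv)$ for distinct $u,v\in K'$, with strict inequality if $|\pi(u)-\pi(v)|\ge2$;
- (F3) for each $i\in\{0,1,2\}$, some $u,v$ with positions $i,i+1$ satisfy $r_u+r_v=h(uv)$.

**Lemma 5.** *Every pattern that satisfies the triangle inequality and is neither conflict-free nor exceptional has a frame.*

*Proof.* *Case 1: some conflicting demands $ab$, $cd$ are not far.* Choose the names so that $h(bc)$ is the least of the four limits between $\{a,b\}$ and $\{c,d\}$. Then $h(bc)<h(ab)+h(cd)$, and all six limits are finite. Put

$$\alpha=\tfrac12\bigl(h(ab)+h(bc)-h(ac)\bigr),\qquad \omega=\tfrac12\bigl(h(bd)+h(bc)-h(cd)\bigr).$$

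The triangle inequality gives $\alpha\ge0$ and $\omega\le h(bc)$. The conflict gives $\alpha<\omega$. The choice of $bc$ gives $\alpha\le h(ab)/2$ and $\omega\ge h(bc)-h(cd)/2$. Hence there is a rational $\theta$ with

$$\max\{\alpha,\ h(bc)-h(cd)\}<\theta<\min\{\omega,\ h(ab)\}.$$

Give $a,b,c,d$ the positions $0,1,2,3$ and the positive radii

$$r_a=h(ab)-\theta,\quad r_b=\theta,\quad r_c=h(bc)-\theta,\quad r_d=h(cd)-h(bc)+\theta.$$

Equality holds in (F2) for $ab$, $bc$ and $cd$. The inequality is strict for $ac$ since $\theta>\alpha$, and for $bd$ since $\theta<\omega$. Finally, $r_a+r_d=h(ab)+h(cd)-h(bc)<h(ad)$ by (1).

In the remaining cases all conflicting demands are far. Fix such demands $ab$, $cd$. As $h$ is not exceptional, there is a fifth active terminal $x$.

*Case 2: $x$ has a finite limit to one of $a,b,c,d$.* By symmetry, let $h(ax)$ be the least of these four limits. Then $h(ax)\le\min\{h(xc),h(xd)\}$, and $h(cd)<\min\{h(ac),h(ad)\}$ because $ab$ and $cd$ are far. So $ax$ and $cd$ conflict, and they are far as well.

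Write $\{a,b,x\}=\{u,m,v\}$, where $h(uv)$ is the largest of the three finite limits. Choose a rational $\theta$ with

$$0\le\tfrac12\bigl(h(um)+h(vm)-h(uv)\bigr)<\theta<\min\{h(um),h(vm)\}.$$

Set $r_m=\theta$, $r_u=h(um)-\theta$, $r_v=h(vm)-\theta$ and $r_c=r_d=h(cd)/2$. Give $u,m,v,c,d$ the positions $0,1,2,2,3$. Equality holds for $um$, $mv$ and $cd$, and the inequality is strict for $uv$. Each $z\in\{a,b,x\}$ lies in a demand $zz'\in\{ab,ax\}$ that is far from $cd$, and $r_z\le h(zz')$. Thus $r_z+r_c<h(zz')+h(cd)\le h(zc)$, and likewise for $d$.

*Case 3: $x$ has infinite limits to $a,b,c,d$.* Let $xy$ be a demand. By the triangle inequality, $y$ also has infinite limits to $a,b,c,d$. Give both ends of each of $ab$, $xy$, $cd$ half the limit of that demand as their radius. Give $a,b,x,y,c,d$ the positions $0,1,1,2,2,3$. Equality holds for these three demands, and all other inequalities are strict. □

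Li, McCormick and Simchi-Levi [13] proved that minimizing the longer of two internally node-disjoint $s$–$t$ paths in an undirected network is strongly NP-complete. After subdividing edges and duplicating $s$ and $t$, this gives NP-completeness of the following problem. Given a connected graph $G_0$, distinct nodes $s_1,t_1,s_2,t_2$ and a positive integer $L\le|V(G_0)|$, are there node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths with at most $L$ edges each?

**Lemma 6.** *If $h$ satisfies the triangle inequality and has a frame, its feasibility problem is NP-complete.*

*Proof.* Membership in NP is clear. We first build a metric tree $S$ that depends only on $h$. Its *spine* is a path $z_0z_1z_2z_3$ with three segments of rational length $\varepsilon>0$. Each $u\in K'$ is placed at the end of its own *leg*, which has length $r_u-\varepsilon/2$ and is attached to $z_{\pi(u)}$. Then

$$\delta_S(u,v)=r_u+r_v+(|\pi(u)-\pi(v)|-1)\,\varepsilon.$$

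For small $\varepsilon$, all legs have positive length and $\delta_S\le h$ on $K'$ by (F2). Equality holds for the pairs in (F3).

Place the other terminals on $S$ one at a time. For the next terminal $x$, consider the closed balls of radius $h(ux)$ around the terminals $u$ already placed. They meet pairwise, since $\delta_S(u,v)\le h(uv)\le h(ux)+h(xv)$. By the Helly property of subtrees they have a common point, which can be chosen at a rational position. Place $x$ there. In the end $\delta_S\le h$ on all of $K$.

By (F1), there is one leg at $z_0$ and one at $z_3$. Fix a rational $\eta\in(0,\varepsilon)$ such that both legs are longer than $\eta$ and neither carries a terminal at a distance in $(0,\eta]$ from the spine.

Given $(G_0,L)$, choose an integer $\lambda=O(L)$ such that $\lambda\eta\ge L$ and all lengths and positions become integral when $S$ is scaled by $\lambda$. Subdivide the scaled tree into unit edges. Remove the first $L$ edges of the leg at $z_0$, together with their inner nodes, and identify the two ends of this gap with $s_1$ and $t_1$, where $s_1=z_0$. Do the same with $s_2=z_3$ and $t_2$. Together with $G_0$ this defines $G$. Each spine segment now has $\Lambda=\lambda\varepsilon>L$ edges.

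If the two disjoint paths exist, use them to close the gaps. The result is a tree in which no distance between terminals has increased, so it is feasible.

Conversely, let $T$ be feasible. What remains of the legs are pendant paths of $G$. Subtracting their lengths from the three limits in (F3) gives

$$\delta_T(t_1,z_1)\le\Lambda+L,\qquad \delta_T(z_1,z_2)\le\Lambda,\qquad \delta_T(z_2,t_2)\le\Lambda+L.$$

All three bounds are below $2\Lambda$, so none of these paths traverses two spine segments. The second path is therefore the middle segment. The first consists of the segment $z_1z_0$ and an $s_1$–$t_1$ path in $G_0$ with at most $L$ edges. The third is analogous. Thus $T$ contains the whole spine, which joins $s_1$ to $s_2$ outside $G_0$. The two paths in $G_0$ are node-disjoint, since otherwise $T$ would contain a cycle. □

## 4. Classes of Demand Graphs

In a demand graph, two disjoint edges $ab$ and $cd$ conflict unless $ac$ and $bd$ are both edges or $ad$ and $bc$ are both edges. Equivalently:

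> (∗) Two disjoint edges conflict if and only if one of their four ends has no neighbor in the other edge.

Hence $\Gamma$ is conflict-free exactly when non-adjacency is an equivalence relation on its non-isolated nodes, i.e., when $\Gamma$ is basic. The following theorem is again proved by a series of lemmas.

**Theorem 4.1.** *Let $\mathcal C$ be a hereditary class of graphs, and consider instances whose demand graph belongs to $\mathcal C$.*

*(a) If every graph in $\mathcal C$ is basic or has exactly two edges, feasibility is polynomial with $H$ part of the input. Otherwise it is NP-hard.*

*(b) If the non-basic graphs in $\mathcal C$ have boundedly many edges, feasibility is fixed-parameter tractable in $H$. Otherwise it is W[1]-hard with parameter $H$.*

*(c) If $\beta$ is bounded on $\mathcal C$, then for each fixed $H$ feasibility is polynomial and the minimum cost can be approximated within a factor $O(\log n)$ in polynomial time. Otherwise feasibility is NP-hard for every fixed $H\ge6$.*

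The logarithmic factor is already unavoidable for the HSTPMR unless P = NP [9, Lemma 2]. Lemma 11 in the Appendix shows that 6 cannot be replaced by 5.

### 4.1. Algorithms

Basic graphs are covered by Lemma 3. A non-basic graph with two edges consists of two disjoint edges and isolated nodes. The isolated nodes can be ignored, and the rest is an exceptional pattern. This proves the positive part of (a).

If $\Gamma$ has at most $m$ edges, a minimal forest satisfying the demands has at most $mH$ edges. Enumerate all such abstract forests with the active terminals marked. Color-coding [1] tests in time $2^{O(mH)}n^{O(1)}$ whether one of them occurs in $G$ with the terminals at their locations. This proves the positive part of (b).

For (c), feasibility is Lemma 3. To approximate the cost we use the following result: the directed Steiner tree problem with $k$ terminals in an acyclic graph with $j$ layers has an $O(j\log k)$-approximation running in time $n^{O(j)}$ [4], see also [17].

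**Lemma 7.** *For fixed $H$ and $\beta$, the minimum cost problem for demand graphs with conflict number at most $\beta$ has a polynomial time $O(\log n)$-approximation.*

*Proof.* Let $T$ be optimal, and guess $o$ and $F$ as in Lemma 3. Also guess the at most $3\beta$ demands whose zones miss $o$, and let $\Gamma'$ be the graph formed by the other edges of $\Gamma$. The depths $r_u=\delta_T(o,u)$ satisfy $r_u+r_v\le H$ on all edges of $\Gamma'$. Raise them in steps of $1/2$ for as long as this remains true. Then, with $N$ denoting neighborhoods in $\Gamma'$,

$$r_v=H-\max\{r_u:u\in N(v)\}.$$

So $r$ is determined by the $2H+1$ sets $N(\{u:r_u\ge j\})$, $j=0,\frac12,\dots,H$.

We claim that each such set is the neighborhood of boundedly many nodes. Write it as $N(\{x_1,\dots,x_t\})$ with $t$ minimum. Then there are nodes $y_1,\dots,y_t$ such that $x_iy_j\in E(\Gamma')$ exactly when $i=j$. Discard the at most $6\beta$ indices $i$ for which $x_i$ is an end of an omitted demand. For the other indices the same statement holds in $\Gamma$.

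Color a pair $\{i,j\}$ red if both $x_ix_j$ and $y_iy_j$ are edges of $\Gamma$, and blue otherwise. If $x_i=y_j$, the pair is red. So for a blue pair the edges $x_iy_i$ and $x_jy_j$ are disjoint, and they conflict. There is thus no blue clique on $2\beta+2$ indices.

Suppose there is a red clique on $2\beta+4$ indices, and split it into halves $I$ and $J$. Then $\{x_i:i\in I\}$ and $\{y_j:j\in J\}$ are cliques of $\Gamma$ with no edges between them, and so they are disjoint. Each has more than $\beta$ edges, and all edges of one conflict with all edges of the other. This is impossible. By Ramsey's theorem $t$ is bounded in terms of $\beta$, and we can enumerate $r$ in polynomial time.

Now find an arborescence in $G_{o,F}$ that reaches each node $u$ of $\Gamma'$ at depth at most $r_u$. This is a directed Steiner tree problem in a layered graph with $O(H)$ layers, and $T$ contains a solution. Compute an $O(\log n)$-approximation, project it to $G_{o,F}$, and take a shortest path arborescence $B$ of the projection. It satisfies all demands of $\Gamma'$.

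In $B\cup F$ all indegrees are at most one, so any cycle is directed. It cannot contain a node of $B$, because following entering arcs backwards from such a node ends at $o$. Nor can it lie in $F$. Hence $B\cup F$ is a forest satisfying all demands. Extend it to a tree containing $K$ by edges of a 2-approximate Steiner tree for $K$. For the correct guess the cost is $O(\log n)$ times that of $T$. We return the cheapest feasible tree found. □

### 4.2. Hardness

For (a), suppose that $\mathcal C$ contains a non-basic graph $\Gamma$ with more than two edges, and delete its isolated nodes. Let $h$ be the distance function of $\Gamma$. Conflicting edges of $\Gamma$ also conflict for $h$. The pattern is not exceptional, since otherwise $\Gamma$ would consist of two disjoint edges. By Theorem 3.1, feasibility is NP-hard for $\ell=\lambda h$, which is equivalent to imposing the limit $\lambda$ on the edges of $\Gamma$. To make the locations distinct, move each terminal to a new pendant node and set $H=\lambda+2$.

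Parts (b) and (c) use a common reduction. A graph is *$(s,t)$-standard* if its node set is the disjoint union of

$$A=\{a_1,\dots,a_s\},\quad B=\{b_1,\dots,b_s\},\quad C=\{c_1,\dots,c_t\},\quad D=\{d_1,\dots,d_t\},$$

where the lists may contain repetitions, and the following conditions hold. All $a_ib_i$ and $c_jd_j$ are edges. There is no edge between $A$ and $C\cup D$. The $d_j$ are distinct. Finally, either

- (S1) the $b_i$ are distinct, or
- (S2) $B$ is a single node, and the $a_i$ are distinct and pairwise non-adjacent.

**Lemma 8.** *Let $\mathcal C$ be hereditary.*

*(i) If $\beta$ is unbounded on $\mathcal C$, then $\mathcal C$ contains an $(m,m)$-standard graph for every $m$.*

*(ii) If the non-basic graphs in $\mathcal C$ have unboundedly many edges, then $\mathcal C$ contains an $(m,1)$-standard graph for every $m$, or a $(1,m)$-standard graph for every $m$.*

*In both cases the graphs can be constructed in time polynomial in $m$.*

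*Proof.* We first show that in (ii) a single edge can be in arbitrarily many conflicts. Suppose that each edge of a non-basic graph is in at most $\Delta$ conflicts. By (∗) there are disjoint edges $ab$, $cd$ such that $a$ has no neighbor in $\{c,d\}$.

Every edge at $a$ conflicts with $cd$, so the closed neighborhood $X$ of $a$ has at most $\Delta+1$ nodes. Every edge with no end in $X$ conflicts with $ab$, so the set $Y$ of ends of such edges has at most $2\Delta$ nodes. Note that $c,d\in Y$. A node outside $X\cup Y$ has no neighbor in $\{c,d\}$, so every edge at such a node conflicts with $cd$. The graph therefore has at most $\binom{3\Delta+1}{2}+\Delta$ edges, which proves the claim.

For every $N$, some graph in $\mathcal C$ thus has distinct edges $e_1,\dots,e_N$ and edges $f_1,\dots,f_N$ such that each $e_i$ conflicts with each $f_j$. The $f_j$ are distinct in (i) and all equal in (ii). Order the ends of each edge. Color each pair $i<j$ by the equalities and adjacencies among the ends of $e_i,f_i,e_j,f_j$. By Ramsey's theorem, one fixed color occurs on arbitrarily large homogeneous sets of indices.

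From such a set of size $2m+2$, keep the $e_i$ for the first half and the $f_j$ for the second half. The subgraph induced by their ends belongs to $\mathcal C$. It is determined by $m$ and the fixed color, so it can be constructed in polynomial time.

Within either family, the first ends are all equal or all distinct, and so are the second ends. No first end equals a second end: by homogeneity on three indices, the two ends of one edge would then coincide. Conflicting edges are disjoint, so we have four disjoint sets of ends. By (∗) and homogeneity, one of these sets has no neighbor among the ends of the other family. Call it $A$, and call the opposite ends $B$. Name the ends of the other family so that its distinct edges have distinct ends in $D$.

If distinct edges of the first family have distinct ends in $B$, then (S1) holds. Otherwise $B$ is a single node and $A$ is an independent set or a clique. The former gives (S2). In the latter case, delete $B$ and use the edges $a_1a_2,\dots,a_1a_{m+1}$ instead, which gives (S1). Finally, delete surplus nodes. □

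A *two-root instance* consists of a graph with distinct nodes $p,p_1,\dots,p_s$ and $q,q_1,\dots,q_t$. Its demands are the pairs $pp_i$ with limit $h_1$ and the pairs $qq_j$ with limit $h_2$. For an integer $\rho>\max\{h_1,h_2\}$, we call it *$\rho$-compact* if it is infeasible or has a feasible tree in which $p$ and all $p_i$ are within $\rho$ hops of $q$.

**Lemma 9.** *Given a $\rho$-compact two-root instance, an $(s,t)$-standard graph $\Gamma$ and $H\ge2\rho$, we can construct an equivalent instance with demand graph $\Gamma$ and limit $H$, in time polynomial in the input size and $H$.*

*Proof.* To *hang* a set at distance $j$ from a node means to attach a new path with $j-1$ edges to that node and to make the members of the set new leaves at its end.

Hang $C$ at distance $H-\rho$ from $q$. Place each $d_j$ at the end of a new pendant path of length $\rho-h_2$ at $q_j$. In case (S1), put $b_i=p_i$ and hang $A$ at distance $H-h_1$ from $p$. In case (S2), let $p$ be the node of $B$, and place each $a_i$ at the end of a new pendant path of length $H-h_1$ at $p_i$. In every tree $T$ containing the terminals,

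$$\delta_T(a_i,b_i)=H-h_1+\delta_T(p,p_i),\qquad \delta_T(c_j,d_j)=H-h_2+\delta_T(q,q_j).$$

So a feasible tree for $\Gamma$ solves the two-root instance.

Conversely, take a solution as in the definition of compactness and add the pendant parts. All of $B\cup D$ is within $\rho$ hops of $q$, and $C$ is within $H-\rho$ hops of $q$. Two nodes of $C$ are at distance 2. Thus all pairs in $B\cup C\cup D$ are within $H$ hops, as are all pairs between $A$ and $B$. Two nodes of $A$ are at distance 2 in case (S1) and do not form a demand in case (S2). There are no other demands. □

**Lemma 10.** *Feasibility of two-root instances is*

*(i) NP-hard for 3-compact instances with $s=t$, and*

*(ii) W[1]-hard with parameter $\rho$ for $\rho$-compact instances with $t=1$, and also for those with $s=1$.*

*Proof.* (i) Set Splitting asks for a partition of a ground set into two parts that both meet every set of a given family. It is NP-complete [8]. Join $p$ to $q$, and join both to every element. For each set $S$, add terminals $p_S$ and $q_S$, both adjacent to the elements of $S$. Add one more terminal of $p$ as a leaf at $q$, and one more terminal of $q$ as a leaf at $p$. Let $h_1=h_2=2$.

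The leaves force the edge $pq$ into every feasible tree. Hence no element is a tree neighbor of both roots. Each set $S$ must contain a tree neighbor of $p$ and a tree neighbor of $q$, which gives a splitting. Conversely, given a splitting, attach each element to the root of its part and each $p_S$, $q_S$ to a suitable element. In this tree all nodes are within three hops of $q$.

(ii) Multicolored Independent Set asks for pairwise non-adjacent nodes $v_1\in V_1,\dots,v_k\in V_k$ in a graph whose edges join different classes. It is NP-complete, and W[1]-hard with parameter $k$ [5].

Take the layers $\{q\},V_1,\dots,V_k,\{q_1\}$ and join consecutive layers completely. Let $L=k+2$. Join $p$ to $q$ and to each node of each $V_i$ by a new path of length $L$, called a *spoke*. For each edge $vv'$ of the given graph, add a terminal of $p$ and join it to $v$ and to $v'$ by new paths of length $L$. Add one more terminal of $p$ at the end of a pendant path of length $L$ at $q$. Let $h_1=2L$ and $h_2=k+1$.

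In a feasible tree, the $q$–$q_1$ path is too short to use any of the long paths. It therefore selects one node $v_i$ in each layer. The last terminal forces the spoke to $q$. So the tree does not contain the full spoke to any selected node, as this would close a cycle. The terminal for $vv'$ requires the full spoke to $v$ or to $v'$. Hence the selected nodes are independent.

Conversely, given such nodes, take the $q$–$q_1$ path through them, the spokes to $q$ and to all unselected nodes, and the pendant path. Connect each edge terminal to an unselected end of its edge. This tree is feasible and all its nodes are within $2L$ hops of $p$. The instance is therefore $4L$-compact, also after exchanging the roles of the two roots. □

Lemmas 8(i), 9 and 10(i) give NP-hardness in (c) for every fixed $H\ge6$. Lemmas 8(ii), 9 and 10(ii), with $H=8(k+2)$, give W[1]-hardness in (b). This completes the proof of Theorem 4.1. □

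## 5. Conclusions

We classified hop constrained tree problems for all fixed patterns of limits and for all hereditary classes of demand graphs. The classical models and the HSTPMR are conflict-free, which is why each of their feasible trees has a point lying in all zones. For demand graphs with $H$ in the input, the only further polynomial case of feasibility is that of two disjoint demands, unless P = NP. For a fixed hop limit, bounded conflict number still allows a logarithmic approximation of the cost.

Two questions remain open. The first is the classification of hereditary classes for the fixed values $H=3,4,5$. The second is whether the forest $F$ of Lemma 3, which we enumerate, can be represented efficiently in layered graph models.

## Appendix

**Lemma 11.** *The graphs that become complete after deleting at most one node form a hereditary class with unbounded $\beta$. For this class, feasibility with $H=5$ is polynomial.*

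*Proof.* Let $Q$ be the clique and $a$ the additional node. Every edge at $a$ conflicts with every edge between two non-neighbors of $a$, so $\beta$ is unbounded. If $a$ is absent or isolated, Lemma 3 applies. Assume otherwise.

The nodes of $Q$ are pairwise within five hops in a tree exactly when, for some edge $xy$ of the tree, all of them are within two hops of $\{x,y\}$. Guess this edge in a feasible tree $T$. Also guess the path of $T$ from $a$ to $\{x,y\}$, which has at most seven edges and ends at $x$, say. Let $F$ consist of this path and $xy$.

Call the attachment of a node *admissible* if it respects that node's own requirements. These are at most two hops to $\{x,y\}$ for a node of $Q$, and at most five hops to $a$ for a neighbor of $a$ in $\Gamma$. Attach each node outside $F$ to $x$ if this is possible and admissible, and otherwise to $y$ if that is. Then attach each remaining node of $Q$ as a leaf in any admissible way.

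Every node outside $F$ that is adjacent to $x$ or $y$ in $T$ is attached in the first phase, no farther from $a$ than in $T$. A remaining node of $Q$ is therefore at distance two from $\{x,y\}$ in $T$, and it can be attached admissibly to its parent in $T$. So the correct guess yields a feasible tree. □

Theorem 3.1 fixes the number of terminals. If all nodes must be spanned, a single demand already makes the minimum cost problem hard.

**Lemma 12.** *Given a graph with edge costs in $\{0,1\}$, two roots and a limit $H$, it is NP-complete to decide whether some minimum spanning tree joins the roots within $H$ hops.*

*Proof.* Take an instance of Multicolored Independent Set with classes $V_1,\dots,V_k$ and $m\ge1$ edges. Create nodes $z_0,\dots,z_k$, with roots $z_0$ and $z_k$, and let $H=k(m+1)$. For each $v\in V_i$, add a $z_{i-1}$–$z_i$ path of unit cost edges with $m$ inner nodes $(v,e)$, one for each edge $e$ of the instance. For each edge $e=vv'$, join $(v,e)$ to $(v',e)$ by a new path of $H+1$ zero cost edges.

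The zero cost edges form a forest. Hence the minimum spanning trees are exactly the spanning trees containing all of them. A path between the roots with at most $H$ edges uses no zero cost edge, so it selects one node from each class. Every such selection gives a path with exactly $H$ edges. This path extends to a minimum spanning tree exactly when it forms no cycle with the zero cost edges, i.e., exactly when the selected nodes are independent. □
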